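# Tight limits for safe Bayesian optimization from noise magnitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scenario-based safe Bayesian optimization (BO) bounds the measurement noise by the magnitudes of simulated noise samples. This covers biased and heavy-tailed noise and tolerates a conservative simulator, but the resulting confidence parameter grows at least like $\sqrt t$. We determine how far methods that rely only on noise magnitudes can be improved on finite domains. Even when the actual noise is i.i.d. Gaussian or Student's t, the best possible growth rate is $(t\log\log t)^{1/4}$. For a Matérn kernel of smoothness $\alpha$ in $d$ dimensions, accuracy $\delta$ then costs $\delta^{-4-d/\alpha}$ experiments in the worst case, up to logarithms. A variant of SafeOpt attains both rates for all symmetric noise whose magnitudes the simulator reproduces, and it stays safe whenever the simulator is conservative. Without constraints, an $\ell_4$ design problem gives the cost for every kernel, up to logarithms and a constant factor in $\delta$. If the actual noise may be asymmetric, Gaussian magnitudes of scale $R$ lead to a worst-case cost of $\exp((1+o(1))\pi^2R^2/\delta^2)$.

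## I. Introduction

Tuning a controller on hardware calls for few experiments, none of which may violate a constraint. Safe BO [2], [3] meets these demands through confidence intervals $\mu_t\pm\beta_t\sigma_t$, where $\sigma_t$ is the posterior standard deviation of a Gaussian process. Such intervals are only as reliable as the noise model behind them. Tokmak, Schön, and Baumann [1] replace the usual sub-Gaussian assumption by access to a noise sampler. Their scenario program reads only the *magnitudes* of the samples. It therefore needs no centering or moment condition, and a sampler that overstates the noise only makes it more cautious. The growth of $\beta_t$, and with it finite termination, is left open [1, Remark 1].

We ask what any method with this robustness can achieve. The obstacle is that the signs of the noise can imitate a shift of the unknown function. For smooth symmetric noise, a shift of size $s$ then leaves information of order $s^4$ per experiment, instead of $s^2$.

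**Related work.** Confidence intervals for kernel regression exist for sub-Gaussian [4] and heavy-tailed noise [5], [6] with known mean. For centered Gaussian noise, unconstrained BO with a Matérn kernel costs $\delta^{-2-d/\alpha}$ experiments up to logarithms [7]–[9]. Recent lower bounds treat general kernels [10] and the growth of $\beta_t$ under adaptive sampling [11]. These results do not address unknown signs.

Deterministic bounds allow arbitrary signs and are optimal for a given set of noise sequences [12], [13]. They do not say which set a stochastic noise model justifies. Closest to our upper bound, Brändle et al. [14] obtain convergent parameter sets from a high-probability bound on the sample covariance of the noise. We also bound an aggregate of the noise, but we work without moments and in a reproducing kernel Hilbert space (RKHS).

The rate $t^{-1/4}$ is known from honest confidence balls [15]. Closest to our lower bounds, Wang, Chai, and Gao [16] find this rate for a scalar Gaussian mean under mean-shift contamination. They also find a square-root error floor and certify candidates through the characteristic function. Both features have counterparts below, although our noise model and constructions differ.

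**Contribution.** We prove lower bounds for all methods that rely only on noise magnitudes, together with matching algorithms.

- **(C1)** For smooth symmetric noise, the optimal growth rate of $\beta_t$ is $(t\log\log t)^{1/4}$ (Theorems 1 and 2).
- **(C2)** For the same noise, we determine the cost of safe BO with Matérn kernels, and that of unconstrained BO with any kernel, up to logarithms and constant factors in $\delta$ (Theorems 3 and 4, Corollary 1).
- **(C3)** For asymmetric noise with Gaussian or Student's t magnitudes, the worst-case cost is exponential, and we find the leading constant of its logarithm (Theorem 5).

The lower bounds do not apply to methods that assume centered noise or trust the signs of the sampler. They measure the price of doing without that knowledge.

## II. Problem setting and preliminaries

We state the optimization problem (Sec. II-A), define the noise classes (Sec. II-B), and recall the bound of [1] (Sec. II-C).

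### A. Optimization problem

Let $\mathcal A$ be a finite domain and $k$ a kernel with $k(a,a)=1$. Write $k_a=k(a,\cdot)$, $d_k(a,a')=\|k_a-k_{a'}\|_k$, and $\mathcal B=\{h:\|h\|_k\le B\}$. The reward is $h_0$, the constraints are $h_i$ for $i\in\mathcal I_{\mathrm g}$, and $\mathcal I=\{0\}\cup\mathcal I_{\mathrm g}$. A parameter is safe if all constraints are non-negative there. Experiment $t$ returns $y_{i,t}=h_i(a_t)+\epsilon_{i,t}$ for all $i\in\mathcal I$. The following assumption holds throughout.

**Assumption 1.** All $h_i$ lie in $\mathcal B$. The norm bound $B$ and a non-empty set $S_0$ of safe parameters are known.

As in [1], with $B$ in place of the individual norms, let

$$R_\delta(S)=S\cup\{a:\ \forall i\in\mathcal I_{\mathrm g}\ \exists a'\in S,\ h_i(a')-\delta\ge Bd_k(a,a')\},$$

and let $\bar R_\delta(S_0)$ be the limit of its iterates. An algorithm that stops returns a parameter $\hat a$ and a certified value $\hat\ell$. It *errs* if it runs an unsafe experiment, returns an unsafe parameter, or returns a pair that violates

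$$\max_{a\in\bar R_\delta(S_0)}h_0(a)-\delta\ \le\ \hat\ell\ \le\ h_0(\hat a).\tag{1}$$

It is *sound* for a noise class if it errs with probability at most $\nu$ for all admissible functions and all noise in the class. This risk refers to the whole run. We take $0<\delta\le B$ and $0<\nu<1/4$.

### B. Noise models

Let $\mathcal F_{t-1}$ contain the history up to and including the choice of $a_t$. The sampler provides fresh scenarios $\tilde\epsilon_{i,t}$, whose law may depend on $i$ and $a_t$. We use two noise classes.

- The noise is *dominated* if $\mathbb P[|\epsilon_{i,t}|>x\mid\mathcal F_{t-1}]\le\mathbb P[|\tilde\epsilon_{i,t}|>x\mid\mathcal F_{t-1}]$ for all $i,t,x$. This formalizes a conservative sampler.
- For an even density $p$, the noise is in $\mathcal M(p)$ if each $\epsilon_{i,t}$ is drawn independently from a density $q$ that depends only on $(i,a_t)$ and satisfies $q(u)+q(-u)=2p(u)$. Its magnitude thus has exactly the law prescribed by $p$.

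Our main lower bounds require soundness only for $\mathcal M(p)$, and the algorithm may know $p$. They therefore cover every algorithm that is sound for dominated noise. They also cover every algorithm that is sound for exact samplers and reads only scenario magnitudes. Indeed, such an algorithm cannot distinguish an exact sampler for noise in $\mathcal M(p)$ from a sampler for $p$.

For the polynomial lower bounds, set $\bar p_s(u)=\frac12(p(u+s)+p(u-s))$.

**Assumption 2.** The density $p$ is even and positive, and for some $\Lambda<\infty$,

$$\int\frac{(\bar p_s-p)^2}{\min(p,\bar p_s)}\le\Lambda s^4\qquad\text{for all }|s|\le B.$$

For $\mathcal N(0,R^2)$, this follows from $\bar p_s\ge e^{-s^2/2R^2}p$ and $\int(\bar p_s-p)^2/p=\cosh(s^2/R^2)-1$. It also holds if $|p'|+|p''|\le cp$, because then $\bar p_s\ge e^{-cB}p$ and $|\bar p_s-p|\le ce^{cB}s^2p/2$. This includes every Student's t density.

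### C. Scenario-based bounds

Let $\bar\epsilon_u$ be the largest scenario magnitude in iteration $u$, $K_t$ the kernel matrix, and $\eta\in(0,1]$ the regularization constant. The parameter of [1] satisfies

$$\beta_t\ge\sqrt{\lambda_{\max}(K_t(K_t+\eta I)^{-1})/\eta}\;\|\bar\epsilon_{1:t}\|_2 .$$

The eigenvalue is at least $1/(1+\eta)$, and $\sigma_t^2(a)\ge\eta/(t+\eta)$. Hence $\beta_t\sigma_t(a)\ge\|\bar\epsilon_{1:t}\|_2/(2\sqrt t)$. For i.i.d. noise that is not identically zero, $\beta_t$ therefore grows at least like $\sqrt t$, and the bands do not shrink to zero.

## III. Confidence intervals from noise magnitudes

We hide a shift in the signs of the noise (Sec. III-A), deduce a lower bound on $\beta_t$ (Sec. III-B), and construct intervals that attain it (Sec. III-C).

### A. Hiding a shift

Skewing an even density leaves the law of the magnitude unchanged [17]. We choose the skew that imitates a shift.

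**Lemma 1 (Sign tilting).** *Let Assumption 2 hold and $|s|\le B$. Define $q_s(u)=p(u)p(u+s)/\bar p_s(u)$ and $z_s(y)=q_s(y-s)/p(y)$. Then $q_s(u)+q_s(-u)=2p(u)$, and for $y\sim p$,*

$$\mathbb E[-\log z_s(y)]\le\Lambda s^4,\qquad\mathbb E[(z_s(y)-1)^2]\le\Lambda s^4 .$$

*Proof.* The identity holds because $p$ and $\bar p_s$ are even. With $u=y-s$, we have $z_s(y)=p(u)/\bar p_s(u)$, which is even in $u$. Since $u$ has density $p(\cdot+s)$, expectations of even functions of $u$ may be taken under $\bar p_s$. The two expectations are thus $\int\bar p_s\log(\bar p_s/p)\le\int(\bar p_s-p)^2/p$ and $\int(p-\bar p_s)^2/\bar p_s$. ∎

Let $\mathbb P_0$ be the law of a run in which all noise is i.i.d. with density $p$. For a function $b$ with $|b|\le B$, obtain $\mathbb P_b$ by adding $b$ to one function $h_i$ and giving its noise at $a$ the density $q_{b(a)}$. This noise lies in $\mathcal M(p)$. Unless stated otherwise, all functions vanish under $\mathbb P_0$, and $b$ is added to the reward.

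**Lemma 2 (Fourth-power information).** *Let Assumption 2 hold. Let $\mathcal E$ be an event determined by the run up to experiment $T$, with $\mathbb P_0[\mathcal E]\ge1/2$ and $\mathbb P_b[\mathcal E]\le\nu$. If $\bar n_x$ is the expected number of these experiments at $x$ under $\mathbb P_0$, then*

$$\sum_x\bar n_xb(x)^4\ge\theta:=\frac{1}{2\Lambda}\log\frac1{4\nu}.$$

*Proof.* By the chain rule [18, Lemma 15.1] and Lemma 1, the Kullback–Leibler divergence up to experiment $T$ is at most $\Lambda\sum_x\bar n_xb(x)^4$. By data processing, it is at least

$$\mathbb P_0[\mathcal E]\log\frac1{\mathbb P_b[\mathcal E]}-\log2\ \ge\ \frac12\log\frac1{4\nu}.\tag{2}$$

Comparing the two bounds gives the claim. ∎

### B. Lower bound on the growth rate

**Theorem 1 (Necessary growth).** *Let Assumption 2 hold, and run all experiments at one parameter $a$. Let the intervals $C_t$, computed from the first $t$ observations, satisfy $\mathbb P[\forall t: h_0(a)\in C_t]\ge1-\nu$ for all $h_0\in\mathcal B$ and all noise in $\mathcal M(p)$. Then, with $\mathbb P_0$-probability at least $1-2\nu$, their length satisfies*

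$$|C_t|\ge\Big(\frac{\log\log t}{4\Lambda t}\Big)^{1/4}\quad\text{for infinitely many }t.$$

*Proof.* Let $t_j=2^{j^2}$, and let $s_j$ be the claimed bound at $t_j$. For large $j$, we have $s_j\le B$ and $\Lambda s_j^4t_j\le\frac12\log j$. The likelihood ratio $Z_j=\prod_{t\le t_j}z_{s_j}(y_{0,t})$ has mean one under $\mathbb P_0$. For large $l\le j$, independence, Cauchy–Schwarz, and Lemma 1 give

$$\mathbb E_0[Z_lZ_j]\le(1+\Lambda s_l^2s_j^2)^{t_l}\le\exp\Big(\tfrac12\sqrt{t_l/t_j}\,\log j\Big).$$

This is at most $\sqrt j$ for $l=j$ and at most $\exp(2^{-j}\log j)$ for $l<j$. Hence $\bar Z_M=M^{-1}\sum_{M<j\le2M}Z_j$ converges to one in $L^2(\mathbb P_0)$.

Let $G_m$ be the event that $s_j\notin C_{t_j}$ for all $j>m$. Coverage under $\mathbb P_b$ with $b=s_jk_a$ gives, for large $j>m$,

$$\mathbb E_0[Z_j\mathbf 1_{G_m}]\le\mathbb E_0[Z_j\mathbf 1\{s_j\notin C_{t_j}\}]\le\nu .$$

Averaging and letting $M\to\infty$ yields $\mathbb P_0[G_m]\le\nu$. The events $G_m$ increase, so their union also has probability at most $\nu$. With probability at least $1-2\nu$, all intervals therefore contain $0$, and $C_{t_j}$ contains $s_j$ infinitely often. ∎

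Here $\sigma_t^2(a)\le\eta/t$. For fixed $\eta$, intervals $\mu_t\pm\beta_t\sigma_t$ thus need $\beta_t\ge c(t\log\log t)^{1/4}$ infinitely often, whatever their center. The iterated logarithm parallels Farrell's bound for sequential tests [19].

### C. Matching confidence intervals

We compare the residuals of a candidate function with the scenarios in aggregate, so that the contribution of the noise cancels in expectation. To handle heavy tails, we use the bounded loss $\rho(x)=1-e^{-x^2/2}$ from robust regression [20].

**Assumption 3.** We have $B\le1/8$, and each scenario exceeds $1/4$ in magnitude with probability at most $1/4$.

This is a choice of units. Given an upper bound on the upper quartile of the scenario magnitudes, we divide observations, scenarios, $B$, and $\delta$ by a constant. Coverage will not depend on this assumption.

Dominated noise has *mismatch at most $\zeta$* if, for all $i$ and $t$,

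$$\big|\mathbb E[\rho'(\epsilon_{i,t})\mid\mathcal F_{t-1}]\big|\le\zeta,\qquad\mathbb E[\rho(\tilde\epsilon_{i,t})-\rho(\epsilon_{i,t})\mid\mathcal F_{t-1}]\le\zeta^2.$$

Conditionally symmetric noise with the same magnitude law as the scenarios has $\zeta=0$, however heavy-tailed or heteroscedastic it is.

Fix an output $i$ and omit it from the data. For finitely many weights $w_u\ge0$ and a threshold $\tau$, define

$$\mathcal H(w,\tau)=\Big\{h\in\mathcal B:\ \sum_uw_u\big[\rho(y_u-h(a_u))-\rho(\tilde\epsilon_u)\big]\le\tau\Big\}.\tag{3}$$

This uses one scenario per observation, and only its magnitude. For the analysis, let $\chi(x)=1$ if $|x|\le1/4$ and $\chi(x)=-1$ otherwise. In the direct sum of $\mathbb R$, the RKHS, and its tensor square, put

$$X_u=\big(\rho(\epsilon_u)-\rho(\tilde\epsilon_u),\ \rho'(\epsilon_u)k_{a_u},\ \chi(\epsilon_u)\,k_{a_u}\otimes k_{a_u}\big),$$

and let $M(w)=\sum_uw_u(X_u-\mathbb E[X_u\mid\mathcal F_{u-1}])$.

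**Lemma 3 (Residual test).** *Let the noise be dominated and $\|M(w)\|\le\tau$. Then $h_i\in\mathcal H(w,\tau)$. If Assumption 3 holds and the mismatch is at most $\zeta$, then every $b=h-h_i$ with $h\in\mathcal H(w,\tau)$ satisfies*

$$\sum_uw_ub(a_u)^2\le48\tau+80\zeta^2\sum_uw_u .$$

*Proof.* Since $\rho$ increases with the magnitude, the first coordinate of $X_u$ has non-positive conditional mean. This proves the first claim.

We have $\rho''\ge1/2$ on $[-1/2,1/2]$ and $\rho''\ge-1/2$ everywhere. For $|v|\le1/4$, Taylor's theorem therefore gives

$$\rho(\epsilon-v)\ge\rho(\epsilon)-\rho'(\epsilon)v+\chi(\epsilon)v^2/4 .$$

As $\|b\|_k\le1/4$, we may take $v=b(a_u)$. Then (3) implies $\sum_uw_u\langle X_u,Y\rangle\le\tau$ for $Y=(1,-b,b\otimes b/4)$, and $\|Y\|\le2$. Domination gives $\mathbb E[\chi(\epsilon_u)\mid\mathcal F_{u-1}]\ge1/2$. Subtracting $\langle M(w),Y\rangle$, we obtain

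$$\sum_uw_u\big[b(a_u)^2/8-\zeta|b(a_u)|-\zeta^2\big]\le3\tau .$$

The claim follows from $\zeta|v|\le v^2/16+4\zeta^2$. ∎

A Hilbert-space martingale that starts at zero and has increments bounded by constants $c_u$ satisfies $\mathbb P[\sup_m\|M_m\|\ge x]\le2\exp(-x^2/(2\sum_uc_u^2))$ [21, Theorem 3.5]. Since $\|X_u\|\le\sqrt3$, the partial sums of $M(w)$ with deterministic weights obey

$$\mathbb P\big[\sup\nolimits_m\|M_m\|\ge x\big]\le2\exp\big(-x^2/(24\|w\|_2^2)\big).\tag{4}$$

As in [22], we partition the domain into cells $A_1,\dots,A_J$, where $J=1$ is allowed. Let $\tau_0=0$ and

$$L_m=\log\frac{2J|\mathcal I|\log_2^2(8m)}{\nu},\qquad\tau_m=7\sqrt{mL_m},\qquad U_m=48\tau_m+80\zeta^2m .$$

Suppose that $m$ of the first $t$ experiments lie in the cell of $a$. Give them weight one and all others weight zero. Let $C_{i,t}(a)=[\ell_{i,t}(a),u_{i,t}(a)]$ be the smallest interval containing $\{h(a):h\in\mathcal H(w,\tau_m)\}$. This construction does not use $\zeta$.

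**Theorem 2 (Confidence intervals).** *For dominated noise and any adaptive choice of parameters, the following holds with probability at least $1-\nu$. For all $t,i,a$, we have $h_i(a)\in C_{i,t}(a)$. If Assumption 3 holds and the mismatch is at most $\zeta$, then also, for every $\eta>0$,*

$$|C_{i,t}(a)|\le2\beta_t\sigma_t(a),\qquad\beta_t^2=4B^2+U_m/\eta,$$

*where $\sigma_t$ is computed with regularization $\eta$ from the $m$ experiments in the cell of $a$.*

*Proof.* Fix an output and a cell. Visits to the cell are predictable, so the centered $X_u$, indexed by the visit number, are martingale differences. We set them to zero for visits that never occur. For $l\ge0$, apply (4) to the first $2^l$ visits with

$$x^2=24\cdot2^l\log\big(2J|\mathcal I|(l+1)(l+2)/\nu\big).$$

The failure probabilities sum to $\nu$ over all $l$, outputs, and cells. For $2^{l-1}<m\le2^l$, we have $x\le\tau_m$. Lemma 3 thus applies at all times, which proves coverage.

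Let $V=\sum k_{a_u}\otimes k_{a_u}$, summed over the $m$ experiments. Then $\sigma_t^2(a)=\eta\langle k_a,(V+\eta I)^{-1}k_a\rangle$. For $b$ as in Lemma 3, Cauchy–Schwarz gives

$$b(a)^2\le\langle b,(V+\eta I)b\rangle\,\sigma_t^2(a)/\eta\le\beta_t^2\sigma_t^2(a).$$

Both endpoints therefore lie within $\beta_t\sigma_t(a)$ of $h_i(a)$. ∎

With one cell, $\zeta=0$, and fixed $\eta$, we get $\beta_t=O((t\log\log t)^{1/4})$ for every kernel. This matches Theorem 1 and proves (C1).

## IV. Safe BO from noise magnitudes

We insert the intervals into SafeOpt (Sec. IV-A), bound the resulting cost (Sec. IV-B), and characterize the optimal unconstrained cost for every kernel (Sec. IV-C).

### A. Algorithm

**Algorithm 1.** Set $S=S_0$. For $t=0,1,\dots$:

1. Compute the intervals $C_{i,t}$. If one is empty, stop with an arbitrary output.
2. Add to $S$ any $a$ such that, for each $i\in\mathcal I_{\mathrm g}$, some $a'\in S$ has $\ell_{i,t}(a')\ge Bd_k(a,a')$. Repeat until $S$ is stable.
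3. If $|C_{i,t}(a)|\le\delta$ for all $i$ and all $a\in S$, return $\hat a\in\arg\max_S\ell_{0,t}$ and $\hat\ell=\ell_{0,t}(\hat a)$.
4. Otherwise, run an experiment at a maximizer of $\max_i|C_{i,t}(a)|$ over $S$, and draw one scenario there.

### B. Safety and optimality

Let $r_j\ge1$ be the dimension of a subspace that lies within distance $\delta/(16B)$ of every $k_a$ with $a\in A_j$. Put $D_j=4r_j\log(128B^2/\delta^2)$.

**Theorem 3 (Safety and termination).** *Algorithm 1 is sound for dominated noise. Suppose that Assumption 3 holds and the mismatch satisfies $\zeta^2\le\delta^2/(2560\max_jD_j)$. Then, with probability at least $1-\nu$, the algorithm stops without error after at most*

$$C\sum_{j=1}^J\frac{D_j^2}{\delta^4}\log\frac{J|\mathcal I|D_j}{\nu\delta}$$

*experiments, where $C$ is an absolute constant.*

*Proof.* Work on the event of Theorem 2. Every parameter added in step 2 is safe, since $h_i(a)\ge h_i(a')-Bd_k(a,a')\ge0$. At termination, $h_i-\delta\le\ell_{i,t}\le h_i$ on $S$. Hence $R_\delta(S)=S$, so $\bar R_\delta(S_0)\subseteq S$, and (1) follows.

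For termination, we use the log-determinant argument of [23]. Let $x_1,\dots,x_n$ be the first $n$ experiments in $A_j$, and set $\eta=U_n/(4B^2)$. Before each of them, $\beta_t^2\le8B^2$, and some interval at the chosen parameter is longer than $\delta$. Its posterior variance, divided by $\eta$, thus exceeds $\delta^2/(8U_n)$, which is at most one. With $V=\sum_mk_{x_m}\otimes k_{x_m}$, the matrix determinant lemma gives

$$D:=\frac{n\delta^2}{16U_n}\le\log\det(I+V/\eta).$$

Put $c=64B^2/\delta^2$, so that $n/\eta=cD$. The diagonal block of $V/\eta$ on the approximating subspace has trace at most $cD$. The block on its orthogonal complement has trace at most $cD\delta^2/(16B)^2=D/4$. Fischer's determinant inequality and $1+cx\le2c(1+x/2)$ yield

$$D\le r_j\log(1+cD/r_j)+D/4\le r_j\log(2c)+3D/4 .$$

Thus $D\le D_j$, that is,

$$n\le16D_j\delta^{-2}\big(336\sqrt{nL_n}+80\zeta^2n\big).$$

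The mismatch term is at most $n/2$. Therefore $n\le C'D_j^2\delta^{-4}L_n$. Solving for $n$ and summing over the cells proves the bound. ∎

### C. Optimal cost for every kernel

Consider now $S_0=\mathcal A$ without constraints. For a design $n\in\mathbb R_{\ge0}^{\mathcal A}$, define

$$\omega_n(a)=\max\Big\{b(a):b\in\mathcal B,\ \sum_xn_xb(x)^4\le B^4\Big\},$$

$$N_4(\delta)=\inf\Big\{\sum_xn_x:\ \max_a\omega_n(a)\le\delta\Big\}.$$

The feasible set for $b$ is an intersection of two convex neighborhoods of zero. Its support function is therefore the infimal convolution of theirs:

$$\omega_n(a)=B\min_{c\in\mathbb R^{\mathcal A}}\Big\{\Big\|k_a-\sum_xn_xc_xk_x\Big\|_k+\Big(\sum_xn_x|c_x|^{4/3}\Big)^{3/4}\Big\}.\tag{5}$$

This is an analogue of Donoho's modulus of continuity [24]. The coefficients enter through the $\ell_{4/3}$ norm, whereas centered Gaussian noise gives $\ell_2$ [24] and bounded adversarial noise gives $\ell_1$ [12].

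**Theorem 4 (Cost for every kernel).** *Let $S_0=\mathcal A$ and $\mathcal I_{\mathrm g}=\emptyset$.*

*(a) Let Assumption 2 hold. If an algorithm is sound for $\mathcal M(p)$ and stops within $T$ experiments with $\mathbb P_0$-probability at least $3/4$, then*

$$T\ge\frac{\log(1/(4\nu))}{2\Lambda B^4}\,N_4(\delta).$$

*(b) Let Assumption 3 hold. Some algorithm is sound for dominated noise and, if $\zeta=0$, stops with probability at least $1-\nu$ within*

$$CB^{-4}\log(2|\mathcal A|)\log(2|\mathcal A|/\nu)\,N_4(\delta/24)$$

*experiments, where $C$ is an absolute constant.*

*Proof.* (a) Let $\mathcal E$ be the event of stopping within $T$ experiments with $\hat\ell\le0$. Then $\mathbb P_0[\mathcal E]\ge3/4-\nu\ge1/2$. If $b\in\mathcal B$ has $\max b>\delta$, then $\mathcal E$ is an error under $\mathbb P_b$. Lemma 2 gives $\sum_x\bar n_xb(x)^4\ge\theta$, and slightly shrinking $b$ shows that this inequality is strict. The design $B^4\bar n/\theta$ is thus feasible for $N_4(\delta)$, and its mass is at most $B^4T/\theta$.

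(b) We first construct an integer design. The function $b=Bk_a$ shows that $N_4(\delta/24)\ge1$. Hence some design $n$ of integer mass $m\le2N_4(\delta/24)$ has $\omega_n\le\delta/24$. Draw $x_1,\dots,x_m$ independently from $n/m$, and let $\hat n$ count them. For fixed $a$, let $c$ attain (5). Symmetrization and Jensen's inequality give

$$\mathbb E\Big\|\sum_x(\hat n_x-n_x)c_xk_x\Big\|_k\le2\,\mathbb E\Big(\sum_uc_{x_u}^2\Big)^{1/2}\le2\,\mathbb E\Big(\sum_u|c_{x_u}|^{4/3}\Big)^{3/4}\le2\Big(\sum_xn_x|c_x|^{4/3}\Big)^{3/4}.$$

Using the same $c$ in (5) for $\hat n$ shows $\mathbb E\,\omega_{\hat n}(a)\le3\omega_n(a)\le\delta/8$. So $\omega_{\hat n}(a)\le\delta/4$ with probability at least $1/2$. Pool $\lfloor\log_2|\mathcal A|\rfloor+1$ independent copies of $\hat n$. By a union bound, some realization $n'$ has $\omega_{n'}(a)\le\delta/4$ for all $a$.

Let $L=\log(2|\mathcal A|/\nu)$, and run the design $n'$ a total of $K=\lceil8^4L/B^4\rceil$ times. For each target $a$, let $c$ attain (5) for $n'$. Denote the two terms in the braces by $e$ and $v$, so that $B(e+v)\le\delta/4$. Give experiment $u$ the weight $w_u=|c_{a_u}/K|^{2/3}$, and form the interval at $a$ from (3) with $\tau=5\|w\|_2\sqrt L$. By (4) and Lemma 3, all these intervals cover with probability at least $1-\nu$.

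On the same event, if $\zeta=0$, every $b$ as in Lemma 3 satisfies

$$|b(a)|\le2Be+\sum_uw_u^{3/2}|b(a_u)|\le2Be+\|w\|_2\sqrt{48\tau}\le2Be+16(L/K)^{1/4}v\le\delta/2 .$$

Here we used Cauchy–Schwarz and $\|w\|_2^{3/2}=K^{-1/4}v$. The algorithm returns as in step 3 if all intervals have length at most $\delta$, and otherwise never stops. ∎

The cost in part (a) is incurred under ordinary i.i.d. symmetric noise. Skewed noise only has to be possible.

## V. Examples

We evaluate the bounds for two kernel families (Sec. V-A). We then examine conservative samplers (Sec. V-B) and asymmetric noise (Sec. V-C).

### A. Matérn and finite-rank kernels

Suppose that $b_1,\dots,b_M\in\mathcal B$ each exceed $\delta$ somewhere and that $\sum_jb_j^4\le K\delta^4$ pointwise. Every feasible design has $\sum_xn_xb_j(x)^4>B^4$. Summing over $j$ gives

$$N_4(\delta)\ge MB^4/(K\delta^4).\tag{6}$$

**Corollary 1 (Matérn kernels).** *Let $k$ be a Matérn kernel of smoothness $\alpha>0$, let $\mathcal A\subset[0,1]^d$ be finite, and let $\delta$ be small. Constants may depend on $\alpha$, $d$, the lengthscale, $B$, and $\Lambda$.*

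*(a) Let Assumption 3 hold, and let the noise be dominated with $\zeta\le c\delta/\sqrt{\log(1/\delta)}$. For any constraints and any $S_0$, Algorithm 1 with a suitable partition stops with probability at least $1-\nu$ within*

$$O\big(\delta^{-4-d/\alpha}\log^2(1/\delta)\log(|\mathcal I|/(\nu\delta))\big)$$

*experiments.*

*(b) If every point of the cube is within $\delta^{1/\alpha}$ of $\mathcal A$, then every algorithm as in Theorem 4(a) has $T=\Omega(\delta^{-4-d/\alpha}\log(1/(4\nu)))$.*

*Proof.* (a) Identify $k_a$ with $\xi\mapsto e^{\mathrm i\xi\cdot a}$ in $L^2$ of the spectral measure, viewed as a real Hilbert space. The spectral density is $O(|\xi|^{-2\alpha-d})$. On a cube of diameter $\lambda$, expand this function in $a$ to degree $\lfloor\alpha\rfloor$ and cut it off at $|\xi|=1/\lambda$. The approximants lie in a subspace of dimension $\binom{\lfloor\alpha\rfloor+d}{d}$. Their squared error is at most a constant times

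$$\int_0^\infty\min\{1,(\lambda x)^{2\lfloor\alpha\rfloor+2}\}\,x^{-2\alpha-1}\,dx=O(\lambda^{2\alpha}).$$

Projecting them onto the RKHS on $\mathcal A$ does not increase the error. Cubes with $\lambda=c'\delta^{1/\alpha}$ thus give $r_j=O(1)$ and $J=O(\delta^{-d/\alpha})$. Now apply Theorem 3.

(b) We use bump functions as in [7], [8]. Let $\psi$ be smooth and supported in the open unit ball, with $|\psi|\le\psi(0)=1$. The Matérn norm on $\mathbb R^d$ is equivalent to the Sobolev norm of order $\alpha+d/2$. Hence $2\delta\psi((\cdot-x)/\lambda)$ has norm $O(\delta\lambda^{-\alpha})$ for $\lambda\le1$. Its restriction lies in $\mathcal B$ for $\lambda=C'\delta^{1/\alpha}$ with a large $C'\ge1$. Center such bumps on a maximal $2\lambda$-separated subset of $\mathcal A$, which has $\Omega(\lambda^{-d})$ points. Their supports are disjoint, so (6) applies with $K=16$. ∎

The square in Theorem 3 is also necessary. Following [25], let $\mathcal A$ consist of the polynomials of degree at most three over the field with $Q\ge5$ elements. Let $k(a,a')$ be the fraction of arguments at which $a$ and $a'$ agree. This kernel has rank at most $r=Q^2$, its off-diagonal values are at most $3/Q$, and $|\mathcal A|=r^2$. For $\delta\le B/2$, the functions $2\delta k_a$ give (6) with $M=r^2$ and $K=16\cdot82$.

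The cost for this kernel is thus $r^2/\delta^4$ up to logarithms, as if all parameters were unrelated. With noise known to be centered and sub-Gaussian, $r/\delta^2$ experiments suffice up to logarithms [18, Chs. 21–22]. This completes (C2).

**Remark 1 (Safety alone).** The fourth power persists if the reward is known. Let $\delta\le B/4$, $\mathcal A=\{a,a'\}$, $S_0=\{a\}$, and $Bd_k(a,a')=2\delta$. Take $h_0=B(k_{a'}-k_a)/d_k(a,a')$ and $h_1=3\delta k_a$. Then $a'$ is reachable and better by $2\delta$, so it must be returned. Returning it is an error for a constraint $g\in\mathcal B$ with $g(a)=0$ and $-\delta\le g(a')<0$. Lemma 2 with $b=g-h_1$ shows that stopping within $T$ experiments with probability $3/4$ requires $T\ge\theta/(4\delta)^4$.

### B. Conservative samplers

Reference [1] suggests a Gaussian law as a conservative surrogate. Overstating the variance limits the accuracy that can be certified.

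**Lemma 4 (Accuracy floor).** *Let the sampler be $\mathcal N(0,\tilde R^2)$, the noise i.i.d. $\mathcal N(0,R^2)$ with $0<R<\tilde R$, and all functions zero. Put $s_*=(R/\tilde R)\sqrt{\tilde R^2-R^2}$. If $\delta<\min(s_*,B)$, an algorithm that is sound for dominated noise stops with probability at most $2\nu$.*

*Proof.* The log-ratio of the magnitude densities of $\mathcal N(-s,R^2)$ and $\mathcal N(0,\tilde R^2)$ has derivative

$$(s/R^2)\tanh(su/R^2)-u(R^{-2}-\tilde R^{-2}).$$

This is non-positive for $u\ge0$ and $|s|\le s_*$, so $\mathcal N(-s,R^2)$ is dominated. For $a\in S_0$, the reward $b=\min(s_*,B)k_a$ with noise $\mathcal N(-b(x),R^2)$ at $x$ produces data with the same law as the zero reward. Every value $\hat\ell$ violates (1) for one of these two rewards. ∎

Since $\mathbb E\rho(\epsilon)=1-(1+R^2)^{-1/2}$, this noise has mismatch at most $\zeta=\sqrt{\tilde R^2-R^2}$, and $s_*=\zeta R/\tilde R$. The condition on $\zeta$ in Corollary 1(a) is therefore sharp up to its logarithm.

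### C. Asymmetric noise

Finally, suppose that the magnitude law is known exactly, but that the algorithm must stop for *all* noise in $\mathcal M(p)$. Fix $\mathcal A,k,B,\mathcal I,S_0$, and $\nu$. Let $N^\star(\delta)$ be the least $T$ for which some algorithm is sound for $\mathcal M(p)$ and always stops within $T$ experiments.

**Theorem 5 (Worst-case signs).** *As $\delta\to0$,*

$$\log N^\star(\delta)\sim\frac{\pi^2R^2}{\delta^2}\quad\text{if }p=\mathcal N(0,R^2),$$

*and $\log N^\star(\delta)\sim2\pi R\sqrt\vartheta/\delta$ if $p$ is Student's t with scale $R$ and $\vartheta$ degrees of freedom.*

*Proof.* Both laws are Gaussian scale mixtures, so the characteristic function $\hat p$ is positive and decreasing on $[0,\infty)$. In the Gaussian case, $\log\hat p(\xi)=-R^2\xi^2/2$. In the Student case, $\hat p(\xi)$ is proportional to $x^{\vartheta/2}K_{\vartheta/2}(x)$, where $x=R\sqrt\vartheta\,\xi$ and $K_{\vartheta/2}$ is the modified Bessel function. Hence $\log\hat p(\xi)\sim-R\sqrt\vartheta\,\xi$. With $\varepsilon=\hat p(\pi/\delta)$, it suffices to show $N^\star(\delta)=\varepsilon^{-2+o(1)}$.

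*Lower bound.* For $s>0$, define $F(y)=2\sum_{j\ge0}(-1)^jp(y+js)$. Then $F(y)+F(y+s)=2p(y)$, and $F\ge0$ on $[0,\infty)$ because $p$ decreases there. Let

$$f_s(y)=F(y)\ \text{ for }y\ge0,\qquad f_s(y)=F(s-y)\ \text{ for }y<0 .$$

For $y>0$, we have $f_s(y)+f_s(-y)=2p(y)$. Thus $f_s$ and its mirror image are densities with the required magnitudes. Value $0$ with noise $f_s$ gives the observation density $f_s(y)$. Value $s$ with the mirrored noise gives $f_s(s-y)$.

These two densities agree outside $[0,s]$. On $[0,s]$, their difference is $2W(y)$, where $W(y)=\sum_{j\in\mathbb Z}(-1)^jp(y+js)$. The $2s$-periodic function $W$ has Fourier coefficients $\hat p(l\pi/s)/s$ for odd $l$ and zero for even $l$.

Grouping the series for $F-p$ into second differences gives $|F-p|\le s\|p''\|_1$. For small $s$, it follows that $f_s\ge p(0)/2$ on $[0,s]$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence and applying Parseval's identity yields

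$$\mathrm{KL}\big(f_s\,\|\,f_s(s-\cdot)\big)\le\frac{8}{p(0)}\int_0^sW^2=\frac{16}{p(0)s}\sum_{l\ge1\text{ odd}}\hat p(l\pi/s)^2.\tag{7}$$

Take $a\in S_0$ and $\Delta=\delta+\delta^2$. Compare the rewards $0$ and $b=\Delta k_a$, with all constraints zero and observed under noise $p$. At each $x$, use the above pair of noise laws with $s=|b(x)|$, mirrored if $b(x)<0$. Use $p$ if $b(x)=0$. By the decay of $\hat p$, the bound (7) is at most $\varepsilon^{2-o(1)}$ uniformly over $0<s\le\Delta$. The event $\{\hat\ell\le0\}$ has probability at least $1-\nu$ for the first reward and at most $\nu$ for the second. The chain rule and (2) give $N^\star(\delta)\ge\varepsilon^{-2+o(1)}$.

*Upper bound.* Let $\Xi\subset[0,\pi/\delta]$ be a grid within distance $\varepsilon/(4B)$ of every point of this interval, with $|\Xi|=O(1/(\varepsilon\delta))$. Run

$$n=\lceil8\varepsilon^{-2}\log(|\Xi||\mathcal A||\mathcal I|/\nu)\rceil$$

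experiments at each parameter of the current safe set. For each output, keep the values $v\in[-B,B]$ for which the sample mean of $\cos(\xi(y-v))$ is at least $\varepsilon/2$ for all $\xi\in\Xi$. The cosine is even, so its expectation at the true value is $\hat p(\xi)\ge\varepsilon$. By Hoeffding's inequality, all true values are kept with probability at least $1-\nu$.

Suppose that two kept values satisfy $|v-v'|>\delta$. Then some $\xi\in\Xi$ has $\big|\xi|v-v'|-\pi\big|\le\varepsilon/2$. Hence $\cos(\xi(y-v))+\cos(\xi(y-v'))\le\varepsilon/2$ for every $y$, which is a contradiction. The kept values thus span an interval of length at most $\delta$.

Expand the safe set from the visited parameters as in Algorithm 1, visit the new parameters, and return as in step 3 once none remain. Stop early if some set of kept values is empty. Soundness follows as in Theorem 3, and the cost is at most $|\mathcal A|n=\varepsilon^{-2-o(1)}$. ∎

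This proves (C3). The cost is governed by the characteristic function at frequency $\pi/\delta$. In particular, Student's t magnitudes are far easier than Gaussian ones, despite their heavier tails.

## VI. Conclusions

We determined how far safe BO can go when it knows only the magnitudes of the noise. For symmetric noise with correctly sampled magnitudes, the growth of the confidence parameter can be reduced from at least $\sqrt t$ to $(t\log\log t)^{1/4}$. This gives finite termination without moment conditions. For smooth noise densities, neither this rate nor the fourth-power cost can be improved. For asymmetric noise with Gaussian or Student's t magnitudes, the worst-case cost is exponential.

Our results count experiments. The program behind (3) is non-convex, and we make no claim about its running time. We also have not matched the dependence of the polynomial bounds on the ratio of $B$ to the noise scale, or extended Theorem 4 to growing safe sets.
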